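\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\Rset}{{\mathbb{R}}}
\newcommand{\Zset}{{\mathbb{Z}}}
\newcommand{\esp}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\var}{{\mathrm{var}}}
\newcommand{\cov}{{\mathrm{cov}}}
\newcommand{\rme}{{\mathrm{e}}}
\newcommand{\rmd}{{\mathrm{d}}}
\numberwithin{equation}{section}

\begin{document}

\title{Long Memory and Heavy Tails under a Change of Trading Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the memory and the tails of returns depend on the clock in which they are recorded. The detrended log price is any c\`adl\`ag process with stationary increments. A clock is any jointly stationary point process of finite intensity, and it may depend on the price. We call it regular if the price movements within one period satisfy a moment condition of order greater than two. We prove that long memory, meaning a Hurst index above $1/2$, is present in every regular clock or in none. No mixing condition, ergodicity or limit theorem is assumed. The criterion is $\alpha<2$, where $\alpha$ is the exponent at which the frequency of price swings decays with their size. Under long memory, $1/\alpha$ is the smallest Hurst index over all regular clocks, and $\alpha$ is the smallest tail index of returns over all clocks. Thus returns in a regular clock have long memory exactly when returns in some other clock have tail index below two. We find the sharp range of a long-memory Hurst index given $\alpha$. We also show that a variance of order $n$ in one regular clock is at most of order $n\log^2n$ in any other, and that this is optimal. Two consequences concern stationary transaction-level models with more than two moments. Counts have long memory if and only if durations do. If the return shocks have no long memory, then drift is the only route by which durations can produce long memory in calendar-time returns, whatever the leverage effect.
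\end{abstract}

\section{Introduction}

A series of returns is made from a price path and a rule that says when to look at it. One may look every day, at every trade, after every thousand shares, or whenever the price has moved by a given amount. It has been understood since \citet{MT} and \citet{Clark} that the properties of returns can change with this clock. Two of these properties have been especially controversial: infinite variance \citep{M63} and long memory \citep{Lo}. One would like to know how far each of them belongs to the price and how far to the clock.

\citet{CHS} brought these matters together in a pure-jump model of transaction prices. They observed that a nonzero mean in the return shocks puts a multiple of the counting process into the log price. Durations with long memory can then lead to a fractional Brownian limit, and durations with heavy tails to a stable limit, although the shocks satisfy the usual central limit theorem. They concluded, informally, that there may be some truth in both the long memory and the infinite variance hypotheses. This raises two questions. Is drift one of many ways in which a clock can create long memory, or is it the only one? And is the link between long memory and heavy tails a feature of certain duration models, or a general law?

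Earlier work treats particular processes or particular clocks. Renewal intervals with tail index $\kappa\in(1,2)$ produce the Hurst index $H=(3-\kappa)/2$; see \citet{TL} and \citet{Daley}. \citet{DRV} proved that $H\ge(3-\kappa)/2$ for the counts of a general stationary point process with such durations. \citet{DHSW} showed that counts inherit the memory parameter of durations, with exact variance asymptotics, under conditions that include a functional limit theorem and bounds on high moments of normalized sums. Sampling and time changes that are independent of the process are studied by \citet{PV}, \citet{OP} and \citet{KS}, among others. In ergodic theory, \citet{MTo} transfer limit laws through dependent time changes, but a limit law does not determine the growth of the variance. We know of no earlier result that compares the memory of a general process in two general clocks.

We answer both questions for stationary models. Let $\nu(h)$ be the number of non-overlapping price swings larger than $h$ per unit of time, and let $\alpha$ be the exponent in $\nu(h)\approx h^{-\alpha}$. A clock is called regular if the movements within one period have, in a sense made precise below, more than two moments. We show that the detrended returns in a regular clock have long memory if and only if $\alpha<2$. Long memory can therefore be neither created nor removed by passing from one regular clock to another, even if the clocks anticipate the price. When it is present,
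\begin{align}
\label{eq:intro}
\min_{\text{regular clocks}}\text{Hurst index}\;=\;\frac1\alpha\;,\qquad
\min_{\text{all clocks}}\text{tail index}\;=\;\alpha\;.
\end{align}
This is a converse to the classical constructions of long memory from heavy tails: behind any long-memory returns in a regular clock, including Gaussian ones, there are returns with infinite variance. If the movements within a period have all moments, the possible Hurst indices fill the interval $[1/\alpha,(3-\alpha)/2]$. Its endpoints are the values for fractional Brownian motion and for renewal counts.

Several of our tools come from the study of paths at small scales. The $p$-variation of a path is invariant under reparametrization, and a continuous path of finite $p$-variation can be reparametrized to be H\"older continuous \citep[Chapter~5]{FV}. \citet{Picard} relates $p$-variation to counts of oscillations, and \citet{Seuret} studies functions that are monofractal up to a time change. For a fractional Brownian motion run in an independent multifractal time, \citet{MFC} recover the index of the motion from the order at which moments scale linearly. Counts of swings are used statistically by \citet{JS} and \citet{GDO}. We carry these ideas to large scales and arbitrary stationary clocks by combining Palm calculus with the dyadic argument of Rademacher and Menshov.

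Section~\ref{sec:model} defines clocks and the index $\alpha$, and shows how to compute $\alpha$ in any clock. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:drift} applies them to durations, counts and drift. Section~\ref{sec:examples} treats the ACD and LMSD models and gives examples showing that the bounds are sharp. Section~\ref{sec:discussion} returns to the two debates. The proofs are collected in Section~\ref{sec:proofs}.

\section{Clocks and Price Swings}
\label{sec:model}

We work on a probability space $(\Omega,\mathcal F,\pr)$ with a measurable flow $\{\theta_t,t\in\Rset\}$ that preserves $\pr$. The flow need not be ergodic. The space may be enlarged to carry independent stationary randomization. The following assumption is in force throughout.

\begin{assumption}
\label{hypo:Y}
The process $\{Y(t),t\in\Rset\}$ is real-valued with c\`adl\`ag paths, and $Y(t)\circ\theta_s=Y(s+t)-Y(s)$ for all $s,t$.
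\end{assumption}

The main case is $Y(t)=y(t)-\mu^*t$, where $y$ is a log price with growth rate $\mu^*$. Other cases are a centered counting process, a centered realized variance, and the partial sums of a stationary sequence whose terms are placed on a uniformly shifted integer grid.

A \emph{clock} is an almost surely nonempty point process $M$ on $\Rset$ that is compatible with the flow and has finite intensity $\lambda_M$. It may depend on $Y$ in any way. As in the time deformations of \citet{CHS}, multiple points are allowed. We list the points with multiplicity as $\cdots\le S_0\le0<S_1\le\cdots$, and call the intervals $[S_{k-1},S_k]$ the \emph{periods}. The \emph{returns} in this clock are
\[
X_k=Y(S_k)-Y(S_{k-1})\;.
\]
Note that $Y$ is held fixed when the clock changes. For a price, $X_k$ is thus the raw return minus $\mu^*(S_k-S_{k-1})$.

Returns are assessed under the Palm probability $P_M$, with expectation $E_M$. Given a functional $f$, let $f_k$ be its value when the origin of time is moved to $S_k$ and this point is given the index $0$. The Campbell--Mecke formula \citep[Chapter~1]{BB} states that, for a measurable family $\{f(s),s\in\Rset\}$ of nonnegative functionals,
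\begin{align}
\label{eq:campbell}
\esp\Big[\sum_{k\in\Zset}f_k(S_k)\Big]=\lambda_M\int_\Rset E_M[f(s)]\,\rmd s\;.
\end{align}
If several points lie at the origin under $P_M$, the index $0$ is assigned to one of them uniformly at random. Under $P_M$ we have $S_0=0$, the sequence $\{X_k\}$ is stationary, and $Y(S_n)=X_1+\dots+X_n$.

Transaction time is the clock formed by the trades. Calendar time is the clock $U+\Zset$, where $U$ is uniform on $(0,1)$ and independent of everything else. Under its Palm probability, $Y$ has its original law.

The \emph{tail index}, the \emph{scaling function} and the \emph{Hurst index} in the clock $M$ are
\begin{gather*}
\kappa_M=\sup\{q>0:E_M|X_1|^q<\infty\}\;,\\
\zeta_M(q)=\limsup_{n\to\infty}\frac{\log(1+E_M|Y(S_n)|^q)}{\log n}\;,\qquad H_M=\frac{\zeta_M(2)}2\;.
\end{gather*}
Here and below $\sup\emptyset=0$. By H\"older's inequality $\zeta_M$ is convex on $(0,\kappa_M)$, and by stationarity $\zeta_M(q)\le q\vee1$ there. Returns with finite variance have \emph{long memory} if $H_M>1/2$.

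No recentering is needed when the clock changes. If $X_1$ is integrable, then $t^{-1}\sum_{0<S_k\le t}X_k$ converges in $L^1(\pr)$ by the ergodic theorem, and it differs from $Y(t)/t$ by $O_P(1/t)$. Hence $\lambda_ME_M[X_1]$ is the same for all clocks with integrable returns. For a detrended process it is zero, so that $H_M$ describes the growth of a variance.

We now define an index that does not refer to a clock. An \emph{$h$-swing} is an interval $[s,u]$ such that $|Y(u)-Y(s)|>h$. Let $K_h[a,b]$ be the largest number of non-overlapping $h$-swings in $[a,b]$, where non-overlapping intervals may share an endpoint. This number is finite since $Y$ is c\`adl\`ag, and it is measurable since the endpoints can be taken in $\mathbb Q\cup\{b\}$. It is superadditive, that is, $K_h[a,b]+K_h[b,c]\le K_h[a,c]$. Therefore
\[
\nu(h)=\lim_{t\to\infty}\frac{\esp[K_h[0,t]]}t=\sup_{t>0}\frac{\esp[K_h[0,t]]}t
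\]
exists in $[0,\infty]$. The \emph{swing index} of $Y$ is
\begin{align}
\label{eq:alpha}
\alpha=\alpha(Y)=\sup\{q>0:\nu(h)=O(h^{-q})\text{ as }h\to\infty\}\;.
\end{align}
A $2h$-swing of a sum is an $h$-swing of one of the two terms, so
\begin{align}
\label{eq:sum}
\alpha(Y_1+Y_2)\ge\alpha(Y_1)\wedge\alpha(Y_2)\;.
\end{align}

A clock can hide swings inside its periods. We measure this by the \emph{local index}
\[
r_M=\sup\{q>0:E_M[K_h[S_0,S_1]]=O(h^{-q})\text{ as }h\to\infty\}\;,
\]
and we call $M$ \emph{regular} if $r_M>2$. This condition involves a single period and places no restriction on the dependence between periods. Clearly $r_M\le\kappa_M$. If $V$ is the total variation of $Y$ on $[S_0,S_1]$, then $K_h[S_0,S_1]\le(V/h)^q$ for $q\ge1$. Hence
\begin{align}
\label{eq:variation}
E_M[V^q]<\infty\text{ and }q\ge1\quad\Longrightarrow\quad r_M\ge q\;.
\end{align}
For a pure-jump price, calendar time is therefore regular if the sum of the absolute tick returns over one unit of time has more than two moments. Transaction time is regular if the tick returns and, when $\mu^*\ne0$, the durations have more than two moments.

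The first theorem says that $\alpha$ can be computed in whichever clock is most convenient.

\begin{theorem}
\label{theo:index}
Let $M$ be any clock.
\begin{enumerate}[(i)]
\item We have $\alpha\le r_M$, and $\zeta_M(q)\le q/\alpha$ for $0<q<\alpha$.
\item If $r_M>0$, then $\alpha>0$ and $\zeta_M(q)\ge q/\alpha$ for $\alpha<q<r_M$. If $r_M>1$, then $\alpha\ge1$.
\end{enumerate}
Consequently,
\begin{align}
\label{eq:formula}
\alpha=\sup\{q\in(0,r_M):E_M|Y(S_n)|^q=O(n)\}\;,
\end{align}
and if $\alpha<r_M$, then $\alpha$ is the unique solution of $\zeta_M(q)=1$ in $(0,r_M)$.
\end{theorem}

\section{Long Memory and Heavy Tails}
\label{sec:main}

\subsection{Invariance of long memory}

\begin{theorem}
\label{theo:invariance}
Let $M$ be a regular clock. Then $H_M>1/2$, $H_M=1/2$ or $H_M<1/2$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. In particular, the returns have long memory in every regular clock or in none. If $\alpha<2$, then $\alpha\ge1$ and
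\begin{align}
\label{eq:range}
\frac1\alpha\;\le\;H_M\;\le\;\frac12+\frac{(2-\alpha)(r_M-1)}{2(r_M-\alpha)}\;,
\end{align}
where the upper bound is read as $(3-\alpha)/2$ if $r_M=\infty$.
\end{theorem}

Proposition~\ref{prop:sharp} shows that the range~\eqref{eq:range} cannot be narrowed. It also shows that the invariance can fail if the variation over a period has only two moments.

\subsection{Two extreme clocks}

By the preceding results, $\alpha$ is a lower bound for all tail indices, and under long memory $1/\alpha$ is a lower bound for the Hurst indices of regular clocks. Both bounds are attained for each individual process. Let $\beta=\sup_Mr_M$, the supremum being over all clocks.

\begin{theorem}
\label{theo:duality}
Assume that $0<\alpha<\infty$.
\begin{enumerate}[(i)]
\item There is a clock in which the returns have tail index $\alpha$.
\item If $\beta>\alpha$, there is a clock $M$ with $r_M=\beta$ and $\zeta_M(q)=q/\alpha$ for all $q\in(0,\beta)$.
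\end{enumerate}
In particular, if the returns have long memory in some regular clock, then
\[
\min_{M\ \mathrm{regular}}H_M=\frac1\alpha\;,\qquad\min_M\kappa_M=\alpha<2\;.
\]
\end{theorem}

Conversely, if $\kappa_M<2$ for some clock, then $\alpha<2$ by Theorem~\ref{theo:index}, and the returns have long memory in every regular clock.

Both clocks are built from first passage times of $Y$ and independent randomization, so neither looks into the future. The first occasionally waits for a large swing and records it as a single return. The second pauses after each large swing. Part (ii) says that curvature of the scaling function on $(0,\beta)$, which is the usual signature of multifractality, can be removed by a stationary change of clock.

\subsection{Comparison of two clocks}

The value of the Hurst index is not invariant. It can change only when one clock sometimes runs much faster than the other. To quantify this, define
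\[
\phi(H)=\frac{2H-1}{2-2H}\in[0,\infty]\;,\qquad\tfrac12\le H\le1\;.
\]

\begin{theorem}
\label{theo:comparison}
Let $M$ and $M'$ be regular clocks, with points $S_k$ and $S_k'$.
\begin{enumerate}[(i)]
\item Suppose that $H_{M'}\ge1/2$, and that the number $M'(S_0,S_1]$ of points of $M'$ in a period of $M$ has a finite moment of order $p\ge1$ under $P_M$. (This always holds for $p=1$.) Then
\[
\phi(H_M)\le\Big(1+\frac1{p(1-2/r_M)}\Big)\phi(H_{M'})\;.
\]
\item If $E_{M'}[Y(S_n')^2]=O(n)$, then $E_M[Y(S_n)^2]=O(n\log^2n)$.
\end{enumerate}
\end{theorem}

Thus, under long memory, two regular clocks have the same Hurst index if the number of points of each in a period of the other has all moments. The factor $\log^2n$ in (ii) is optimal, again by Proposition~\ref{prop:sharp}. In particular, the weaker notion of long memory which only requires $n^{-1}E_M[Y(S_n)^2]$ to be unbounded does depend on the clock.

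\section{Durations, Counts and Drift}
\label{sec:drift}

In this section and the next, trades form a stationary, simple, almost surely nonempty point process $N$ with finite intensity $\lambda$. We write $N(t)$ for the number of trades in $(0,t]$, $T_k$ for their times, $\tau_k=T_k-T_{k-1}$ for the durations, and $P^0$, $E^0$ for the Palm probability and expectation.

The process $N(t)-\lambda t$ takes the value $n-\lambda T_n$ at the $n$th trade. Its Hurst indices in calendar time and in transaction time are therefore the Hurst index $H_N$ of the counts and the Hurst index $H_\tau$ of the durations. The next result relates them under marginal moment conditions alone.

\begin{proposition}
\label{prop:counts}
Assume that $\esp[N(1)^p]<\infty$ and $E^0[\tau_1^{p'}]<\infty$ for some $p,p'\in(2,\infty)$. Then the counts have long memory if and only if the durations do, and in that case
\begin{align}
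\label{eq:lens}
\frac{p'-2}{p'-1}\,\phi(H_\tau)\;\le\;\phi(H_N)\;\le\;\frac{p-1}{p-2}\,\phi(H_\tau)\;.
\end{align}
\end{proposition}

Now consider, as in \citet{CHS}, a log price driven by two independent streams of trades,
\[
y(t)=\sum_{k=1}^{N_1(t)}x_{1,k}+\sum_{k=1}^{N_2(t)}x_{2,k}\;.
\]
The shock $x_{i,k}$ comprises both the efficient component and the microstructure noise. Let $\mu_i$ be its mean under the Palm probability of $N_i$, so that $\mu^*=\lambda_1\mu_1+\lambda_2\mu_2$. We allow the shocks to depend on each other and on both streams, which covers leverage effects of any form.

\begin{assumption}
\label{hypo:shocks}
The two marked point processes are jointly stationary, and $N_1$ and $N_2$ are independent. For $i=1,2$, the variable $\sum_{k=1}^{N_i(1)}(1+|x_{i,k}|)$ has a finite moment of some order greater than $2$. Under the Palm probability of $N_i$, the variance of $\sum_{k=1}^nx_{i,k}$ is $O(n^{1+\epsilon})$ for every $\epsilon>0$.
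\end{assumption}

\begin{proposition}
\label{prop:drift}
Let Assumption~\ref{hypo:shocks} hold, and let $\alpha_i$ be the swing index of $N_i(t)-\lambda_it$. The calendar-time returns have long memory if and only if $\mu_i\ne0$ and $\alpha_i<2$ for some $i$. The swing index of $y(t)-\mu^*t$ is then $\min\{\alpha_i:\mu_i\ne0\}$.

If the durations of $N_i$ have tail index less than $2$, then $\alpha_i<2$. If their tail index exceeds $2$, then $\alpha_i<2$ if and only if they have long memory.
\end{proposition}

So the mechanism found by \citet{CHS} is the only one in this setting. If $\mu_1=\mu_2=0$, no duration process and no dependence between durations and shocks can give the returns long memory.

\section{Examples}
\label{sec:examples}

The first two examples illustrate the method on standard duration models with infinite variance. One computes $\alpha$ in transaction time, where the model is specified, and draws conclusions in calendar time. The swing index is that of $N(t)-\lambda t$.

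\subsection{ACD durations}

In the model of \citet{ER}, the durations are the stationary solution of
\[
\tau_k=\psi_k\epsilon_k\;,\qquad\psi_k=\omega+a\tau_{k-1}+b\psi_{k-1}\;,
\]
where $\omega>0$, $a,b\ge0$, $a+b<1$, and the $\epsilon_k$ are i.i.d.\ and positive with mean one.

\begin{proposition}
\label{prop:acd}
If the durations have tail index $\kappa\in(1,2)$, then $\alpha=\kappa$ and $H_N=(3-\kappa)/2$.
\end{proposition}

\subsection{LMSD durations}

In the model of \citet{DHH}, $\tau_k=\epsilon_k\rme^{G_k}$. Here $\{G_k\}$ is a stationary standard Gaussian sequence with $\cov(G_0,G_n)\sim cn^{2H_0-2}$, where $c>0$ and $H_0\in(1/2,1)$. The $\epsilon_k$ are i.i.d., positive and independent of $\{G_k\}$.

\begin{proposition}
\label{prop:lmsd}
If $\epsilon_1$ has tail index $\kappa\in(1,2)$, then
\[
\frac1\alpha=\max\Big(H_0,\frac1\kappa\Big)\;,\qquad H_N=\max\Big(H_0,\frac{3-\kappa}2\Big)\;.
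\]
\end{proposition}

When $1/\kappa<H_0<(3-\kappa)/2$, the Gaussian component determines the swing index while the tail determines the Hurst index. In both examples the inequality $H_N\ge(3-\kappa)/2$ is due to \citet{DRV}.

\subsection{Regenerative processes that attain the bounds}

The next examples are made of independent cycles. In the first three, a cycle consists of a burst of trading followed by a lull that exactly offsets it.

\begin{proposition}
\label{prop:sharp}
\begin{enumerate}[(i)]
\item Let $\alpha\in(1,2)$ and $r\in(2,\infty]$, and let $H$ lie in the range~\eqref{eq:range} with $r$ in place of $r_M$. There is a point process with swing index $\alpha$, local index at least $r$ in calendar time, and $H_N=H$.
\item Let $p,p'\in(2,\infty)$. Every pair $(H_N,H_\tau)\in(1/2,1)^2$ satisfying~\eqref{eq:lens} is attained by a point process with $\esp[N(1)^p]<\infty$ and $E^0[\tau_1^{p'}]<\infty$.
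\item There is a point process with bounded durations and $\esp[N(1)^2]<\infty$ for which $H_\tau=1/2$ and $H_N=1$.
\item There are a process $Y$ with uniformly Lipschitz paths and a clock $M$ with $r_M=\infty$ such that $\esp[Y(n)^2]=O(n)$ and
\[
\limsup_{n\to\infty}\frac{E_M[Y(S_n)^2]}{n\log^2n}>0\;.
\]
\end{enumerate}
\end{proposition}

In these examples the clock formed by the ends of the cycles has identically zero returns. This is why regularity must refer to the movements within a period, and not only to the returns.

\section{Discussion: The Two Debates}
\label{sec:discussion}

Suppose that a stationary price model admits a regular clock. Then the assertions that returns have long memory in that clock, and that they have tail index below $2$ in some clock, are equivalent. Each says that large swings are polynomially more frequent, along some sequence of sizes, than for Brownian motion. A transaction, volume or volatility clock may lower the Hurst index of the detrended price. As long as the clock is regular, it cannot lower the index below $1/\alpha$. The finite mean length of the periods is essential here. The stable subordinator of \citet{MT}, which turns Brownian motion into a stable process, has infinite mean.

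The swing index also bounds the error in estimating the growth rate. By definition,
\[
\pr\Big(\sup_{0\le s\le t}|Y(s)|>h\Big)\le t\,\nu(h)\;.
\]
The Borel--Cantelli lemma along $t=2^j$ gives $y(t)/t-\mu^*=o(t^{1/q-1})$ almost surely for every $q\in(0,\alpha)$. If $t^{-\gamma}Y(t)$ has a nonzero limit in distribution, as in \citet{CHS}, then $\gamma\le1/\alpha$. In the ACD example $1/\alpha<H_N$, so the standard deviation of the average return overstates its typical error by a power of the sample size.

Our results have limits. They require joint stationarity of the price increments and the clock. They concern the growth of moments, and give neither the asymptotics of individual autocovariances nor the shape of limit laws. The extreme clocks depend on the law of $Y$ through $\nu$. We have not studied the estimation of $\alpha$ from a finite record.

\section{Proofs}
\label{sec:proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. We begin with two lemmas. The first transfers a bound from calendar time to any clock, and the second goes in the opposite direction.

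\begin{lemma}
\label{lem:transfer}
Let $G[a,b]$ be a finite, nonnegative, superadditive functional of intervals that is compatible with the flow. Suppose that $\esp[G[0,t]]\le gt$ for all $t>0$. Then, for every clock $M$ and every $n\ge1$,
\[
\lambda_ME_M[G[S_0,S_n]]\le gn\;.
\]
\end{lemma}

\begin{proof}
Consider the intervals $[S_k,S_{k+n}]$ with $0<S_k\le t$. At most $n$ of them are not contained in $[0,t]$. The others split, according to $k$ modulo $n$, into $n$ families of non-overlapping intervals. Hence, for $m>0$,
\[
\sum_{k:\,0<S_k\le t}\big(G[S_k,S_{k+n}]\wedge m\big)\le nm+nG[0,t]\;.
\]
By~\eqref{eq:campbell}, $\lambda_MtE_M[G[S_0,S_n]\wedge m]\le nm+ngt$. Divide by $t$, let $t\to\infty$, and then let $m\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:chaining}
Let $M$ be a clock, and let $0<q<r_M$ and $z\ge1$ be such that $E_M|Y(S_n)|^q=O(n^z)$. Choose $h_0>0$ with $E_M[K_{h_0}[S_0,S_1]]<\infty$. For an integer $L\ge1$, define
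\[
Q_L[a,b]=\sup\sum_i\big(|Y(u_i)-Y(s_i)|-2h_0\big)_+^q\;,
\]
where the supremum is over finite families of non-overlapping intervals $[s_i,u_i]\subset[a,b]$ with $M(s_i,u_i]\le L$. Then there is a constant $C$ such that, for all $L$ and $t$,
\[
\esp[Q_L[0,t]]\le Ct\,L^{z-1}(\log2L)^{q\vee1}\;.
\]
\end{lemma}

\begin{proof}
Like $K_h$, the functional $Q_L$ is finite, measurable and superadditive.

We first control the movements within periods. For an interval $I$, let $v(I)$ be the supremum of $\sum_i|Y(u_i)-Y(s_i)|^q$ over families of non-overlapping $h_0$-swings in $I$. Since
\[
v(I)\le\sum_{l\ge0}(2^{l+1}h_0)^qK_{2^lh_0}(I)
\]
and $q<r_M$, we have $E_M[v([S_0,S_1])]<\infty$. Put $B=\sum_kv([S_k,S_{k+1}]\cap[0,t])$. By~\eqref{eq:campbell} and the superadditivity of $v$,
\begin{align*}
\esp[B]&=\lambda_ME_M\Big[\int_0^t\sum_{l\in\Zset}v\big([S_0,S_1]\cap[s+lt,s+(l+1)t]\big)\,\rmd s\Big]\\
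&\le\lambda_Mt\,E_M[v([S_0,S_1])]\;.
\end{align*}

Next let $J=\lfloor\log_2L\rfloor$ and fix $w\in\{0,\dots,2^J-1\}$. For $0\le l\le J$, a block of level $l$ is an interval of indices $[k,k+2^l]$ with $k\equiv w$ modulo $2^l$. An interval of indices of length less than $L$ is the union of the maximal blocks that it contains, and there are at most two of these at each level.

Let $[s,u]\subset[0,t]$ satisfy $M(s,u]\le L$. If $M(s,u]=0$, then $[s,u]$ lies in one period. Otherwise let $S_i,\dots,S_j$ be the points in $(s,u]$. The increment of $Y$ over $[s,u]$ is the sum of the increments over $[s,S_i]$ and $[S_j,u]$, each of which lies in one period, and of the increments over at most $2J+2$ blocks that make up $[i,j]$. We discard any piece within a period whose increment is at most $h_0$ in absolute value. This changes the sum by at most $2h_0$.

Non-overlapping intervals give non-overlapping pieces and distinct blocks. Therefore
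\[
Q_L[0,t]\le(2J+4)^{(q-1)_+}\Big\{B+\sum_{l=0}^J\ \sum_{\substack{k:\,0<S_k\le t\\k\equiv w\ (\mathrm{mod}\ 2^l)}}|Y(S_{k+2^l})-Y(S_k)|^q\Big\}\;.
\]
The left-hand side does not depend on $w$. Averaging over $w$ replaces the congruence condition by a factor $2^{-l}$, and~\eqref{eq:campbell} then gives
\[
\esp[Q_L[0,t]]\le(2J+4)^{(q-1)_+}\lambda_Mt\Big\{E_M[v([S_0,S_1])]+\sum_{l=0}^J2^{-l}E_M|Y(S_{2^l})|^q\Big\}\;.
\]
The last sum is at most $C(J+1)L^{z-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:index}]
(i) Lemma~\ref{lem:transfer} with $G=K_h$ gives $\lambda_ME_M[K_h[S_0,S_n]]\le n\nu(h)$. Taking $n=1$ shows that $r_M\ge\alpha$. If $q<a<\alpha$, the same bound gives $P_M(|Y(S_n)|>h)\le Cnh^{-a}$ for all $h>0$ and $n\ge1$. Hence
\[
E_M|Y(S_n)|^q\le\int_0^\infty qh^{q-1}\min(1,Cnh^{-a})\,\rmd h\le Cn^{q/a}\;.
\]
Now let $a\uparrow\alpha$.

(ii) Let $0<q<r_M$ and $z>\zeta_M(q)\vee1$, so that Lemma~\ref{lem:chaining} applies. In a family of non-overlapping $h$-swings in $[0,t]$, at most $M(0,t]/L$ members $[s,u]$ have $M(s,u]>L$. If $h>4h_0$, each of the others contributes at least $(h/2)^q$ to the sum that defines $Q_L[0,t]$. Thus
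\[
\nu(h)\le\frac{\lambda_M}L+Ch^{-q}L^{z-1}(\log2L)^{q\vee1}\;.
\]
With $L=\lceil h^{q/z}\rceil$ we obtain $\nu(h)=O(h^{-q/z}(\log h)^{q\vee1})$. Letting $z$ decrease yields
\[
\alpha\ge\frac q{\zeta_M(q)\vee1}\;,\qquad0<q<r_M\;.
\]
Since $\zeta_M(q)\le q\vee1$, this shows that $\alpha>0$, and that $\alpha\ge1$ if $r_M>1$. For $q>\alpha$ it forces $\zeta_M(q)\ge q/\alpha$.

We have shown that $\zeta_M<1$ on $(0,\alpha)$ and $\zeta_M>1$ on $(\alpha,r_M)$, which gives~\eqref{eq:formula}. Being finite and convex, $\zeta_M$ is continuous on $(0,r_M)$. Hence $\zeta_M(\alpha)=1$ if $\alpha<r_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:invariance}]
We apply Theorem~\ref{theo:index}. If $\alpha>2$, then $H_M\le1/\alpha<1/2$. If $\alpha\le2$, then $1\le\alpha<r_M$ and $\zeta_M(\alpha)=1$. This gives $H_M=1/2$ when $\alpha=2$. When $\alpha<2$ we have $H_M\ge1/\alpha>1/2$. Moreover, for $2<s<r_M$, convexity and the bound $\zeta_M(s)\le s$ give
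\[
2H_M\le\frac{s-2}{s-\alpha}+\frac{2-\alpha}{s-\alpha}\,s=1+\frac{(2-\alpha)(s-1)}{s-\alpha}\;.
\]
Now let $s\uparrow r_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:duality}]
Given an interval $[a,b]$ and $h>0$, set
\[
\sigma_0=a\;,\qquad\sigma_{l+1}=\inf\{t>\sigma_l:|Y(t)-Y(\sigma_l)|>h\}\;.
\]
We call the times $\sigma_l\in(a,b]$ the $h$-passages in $[a,b]$, and denote their number by $n_h[a,b]$. By right-continuity, $\sigma_{l+1}>\sigma_l$ and $|Y(\sigma_{l+1})-Y(\sigma_l)|\ge h$ whenever $\sigma_{l+1}$ is finite. The oscillation of $Y$ on $[\sigma_l,\sigma_{l+1})$ is at most $2h$, so every $2h$-swing $[s,u]\subset[a,b]$ has a passage in $(s,u]$. Hence
\begin{align}
\label{eq:passages}
K_{2h}[a,b]\le n_h[a,b]\le K_{h/2}[a,b]\;.
\end{align}

(i) Since $0<\alpha<\infty$, we can choose, for each $i\ge1$, a number $h_i\ge2^{i^2}$ such that
\[
\nu(h_i/2)\le1\;,\qquad\nu(2h_i)\ge h_i^{-\alpha-1/i}\;.
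\]
Then choose $\ell_i\ge1$ such that $\esp[K_{2h_i}[0,\ell_i]]\ge\ell_i\nu(2h_i)/2$.

Take a stationary renewal process, independent of $Y$, whose intervals are of type $i$ and length $\ell_i$ with probability proportional to $2^{-i}/\ell_i$. Since $\sum_i2^{-i}=1$, the intervals of type $i$ have intensity exactly $2^{-i}/\ell_i$. Let $M$ be the simple point process formed by the renewal times and, in each interval of type $i$, the $h_i$-passages. By~\eqref{eq:passages} and independence,
\[
\lambda_M\le\sum_i2^{-i}\{\ell_i^{-1}+\nu(h_i/2)\}\le2\;,
\]
so $M$ is a clock. Each passage in an interval of type $i$ ends a period whose return is at least $h_i$ in absolute value. Therefore
\[
\lambda_MP_M(|X_1|\ge h_i)\ge\frac{2^{-i}}{\ell_i}\,\esp[n_{h_i}[0,\ell_i]]\ge2^{-i-1}\nu(2h_i)\ge\tfrac12h_i^{-\alpha-2/i}\;.
\]
It follows that $E_M|X_1|^q=\infty$ for all $q>\alpha$. Since $\kappa_M\ge r_M\ge\alpha$, we get $\kappa_M=\alpha$.

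(ii) We first bound the jumps of $Y$. Let $\mathcal J_h$ be the point process of the times at which $|Y(t)-Y(t-)|>h$. For any clock $M'$, formula~\eqref{eq:campbell} gives
\begin{align*}
\esp[\mathcal J_h(0,1]]&=\lambda_{M'}E_{M'}\Big[\int_\Rset\mathcal J_h\big((S_0',S_1']\cap(s,s+1]\big)\,\rmd s\Big]\\
&=\lambda_{M'}E_{M'}[\mathcal J_h(S_0',S_1']]\le\lambda_{M'}E_{M'}[K_h[S_0',S_1']]\;.
\end{align*}
So $\mathcal J_h$ has intensity $O(h^{-b})$ for every $b<\beta$.

Choose $j_0\ge1$ with $\nu(2^{j_0-1})<\infty$. For $j\ge j_0$, take a uniformly shifted grid of mesh $2^{j^2}$, independent of $Y$. Let $\Pi_j$ be the simple point process formed by the grid and by the $2^j$-passages in each of its cells. By~\eqref{eq:passages}, its intensity is at most
\[
\epsilon_j=2^{-j^2}+\nu(2^{j-1})\;.
\]
Define
\[
m_j=\lceil j^{-2}\epsilon_j^{-1}\rceil\;,\qquad M=\sum_{j\ge j_0}m_j\Pi_j\;.
\]
Then $\lambda_M\le\sum_j(j^{-2}+\epsilon_j)<\infty$ because $\alpha>0$, so $M$ is a clock.

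Fix $a\in(0,\alpha)$. For large $j$ we have $m_j\ge2^{ja}$. Given $n$, let $j$ be the least index with $m_j\ge n$, so that $2^j\le Cn^{1/a}$. The open interval $(S_0,S_n)$ contains fewer than $n$ points of $M$, and hence no point of $\Pi_j$. The oscillation of $Y$ on $[S_0,S_n)$ is thus at most $2^{j+1}$. Put $J_k=|Y(S_k)-Y(S_k-)|\mathbf 1\{S_k>S_{k-1}\}$. Under $P_M$ we obtain
\begin{align}
\label{eq:holder}
|Y(S_n)|\le Cn^{1/a}+\max_{1\le k\le n}J_k\;.
\end{align}
Each jump is counted by at most one index $k$, so $\lambda_MP_M(J_1>h)\le\esp[\mathcal J_h(0,1]]$. Hence $E_M[J_1^b]<\infty$ for all $b\in(0,\beta)$.

For $n=1$ we have $j=j_0$. If $h>2^{j_0+1}$, an $h$-swing in $[S_0,S_1]$ must therefore end at $S_1$, and
\[
K_h[S_0,S_1]\le\mathbf 1\{J_1>h-2^{j_0+1}\}\;.
\]
Thus $r_M\ge\beta$, and equality holds by the definition of $\beta$.

Finally, let $0<q<\beta$ and choose $b\in(q\vee\alpha,\beta)$. Since $E_M[\max_{k\le n}J_k^q]\le(nE_M[J_1^b])^{q/b}$, the bound~\eqref{eq:holder} gives $\zeta_M(q)\le q/a$. Let $a\uparrow\alpha$. The function $\zeta_M(q)-q/\alpha$ is then convex and nonpositive on $(0,\beta)$, and it vanishes on $(\alpha,\beta)$ by Theorem~\ref{theo:index}(ii). A convex function that attains its maximum at an interior point is constant, so this one vanishes on all of $(0,\beta)$.
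\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:comparison}]
Lemma~\ref{lem:transfer} with $G[a,b]=M'(a,b]$ shows that the moment condition always holds with $p=1$. Let $p\ge1$ be any order for which it holds, and let $u\ge0$ be such that $E_{M'}[Y(S_n')^2]=O(n^{1+u})$. Let $Q_L$ be the functional of Lemma~\ref{lem:chaining} for the clock $M'$, with $q=2$ and $z=1+u$. Put $D_n=M'(S_0,S_n]$.

On the event $\{D_n\le L\}$ we have $(|Y(S_n)|-2h_0)_+^2\le Q_L[S_0,S_n]$ under $P_M$. We apply Lemma~\ref{lem:chaining} to $M'$, and then Lemma~\ref{lem:transfer} to $M$ with $G=Q_L$. This gives
\[
E_M[Y(S_n)^2\mathbf 1\{D_n\le L\}]\le CnL^u\log^2(2L)\;.
\]
For the complement, let $2<s<r_M$ and $\delta=p(1-2/s)$. By Minkowski's inequality, $E_M|Y(S_n)|^s\le Cn^s$ and $E_M[D_n^p]\le Cn^p$. The inequalities of H\"older and Markov then give
\[
E_M[Y(S_n)^2\mathbf 1\{D_n>L\}]\le Cn^2(n/L)^\delta\;.
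\]
Taking $L=\lceil n^{(1+\delta)/(u+\delta)}\rceil$, we obtain
\[
E_M[Y(S_n)^2]\le Cn^{1+u(1+\delta)/(u+\delta)}\log^2(2n)\;.
\]
The case $u=0$ is (ii).

In (i) we may assume that $H_{M'}<1$, and we have $H_M\ge1/2$ by Theorem~\ref{theo:invariance}. For $2H_{M'}-1<u<1$, the last display gives $2H_M-1\le u(1+\delta)/(u+\delta)$, that is,
\[
\phi(H_M)\le\Big(1+\frac1\delta\Big)\frac u{1-u}\;.
\]
Now let $u\downarrow2H_{M'}-1$ and $s\uparrow r_M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counts}]
The total variation of $N(t)-\lambda t$ is $N(1)+\lambda$ over a calendar period and $1+\lambda\tau_1$ over a transaction period. By~\eqref{eq:variation}, the two clocks are regular, with local indices at least $p$ and $p'$. The equivalence follows from Theorem~\ref{theo:invariance}.

A calendar period contains $N(1)$ trades, and a transaction period contains at most $\tau_1+1$ calendar points. We apply Theorem~\ref{theo:comparison}(i) in both directions. Since $p(1-2/p)=p-2$, and likewise for $p'$, this gives~\eqref{eq:lens}.
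\end{proof}

The same computation of the variation, together with $r_M\le\kappa_M$, shows that the local index of $N(t)-\lambda t$ in transaction time equals the tail index of the durations. We use this in the next three proofs.

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Write $Y(t)=y(t)-\mu^*t=D(t)+U_1(t)+U_2(t)$, where
\[
D=\mu_1D_1+\mu_2D_2\;,\qquad D_i(t)=N_i(t)-\lambda_it\;,\qquad U_i(t)=\sum_{k=1}^{N_i(t)}(x_{i,k}-\mu_i)\;.
\]
By~\eqref{eq:variation}, calendar time is regular for all of these processes. Since $\sum_k|x_{i,k}|^q\le(\sum_k|x_{i,k}|)^q$ for $q\ge1$, formula~\eqref{eq:campbell} shows that the shocks have more than two moments under the Palm probability of $N_i$. So $N_i$ is a regular clock for $U_i$, and the Hurst index of $U_i$ in this clock is at most $1/2$. By Theorem~\ref{theo:invariance}, $\alpha(U_i)\ge2$. Applying~\eqref{eq:sum} to $Y=D+U_1+U_2$ and to $D=Y-U_1-U_2$ gives $\alpha(Y)\wedge2=\alpha(D)\wedge2$.

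Let $\alpha_*=\min\{\alpha_i:\mu_i\ne0\}$, with $\min\emptyset=\infty$. By~\eqref{eq:sum}, $\alpha(D)\ge\alpha_*$. Suppose that $\mu_i\ne0$ and $\alpha_i<q<2$. Then $q>1$, and independence and Jensen's inequality give
\[
\esp|D(n)|^q\ge|\mu_i|^q\,\esp|D_i(n)|^q\;.
\]
By Theorem~\ref{theo:index} the right-hand side is not $O(n)$, and so $\alpha(D)\le q$. Hence $\alpha(Y)\wedge2=\alpha_*\wedge2$. The first two assertions now follow from Theorem~\ref{theo:invariance}. The last two follow from Theorems~\ref{theo:index}(i) and~\ref{theo:invariance}, applied to $D_i$ in the clock $N_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acd}]
The variables $\eta_k=\tau_k-\psi_k$ are martingale differences. Both $\eta_k$ and $\psi_k$ belong to $L^q$ for $1\le q<\kappa$. Summing the recursion gives
\[
(1-a-b)(T_n-n/\lambda)=(1-b)\sum_{k=1}^n\eta_k+\psi_1-\psi_{n+1}\;.
\]
By \citet{BE}, martingale differences satisfy $E|\sum_k\eta_k|^q\le2\sum_kE|\eta_k|^q$ for $1\le q\le2$. Hence $E^0|T_n-n/\lambda|^q=O(n)$ for $1\le q<\kappa$, and~\eqref{eq:formula} gives $\alpha=\kappa$.

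If $N(1)>k$, some trade in $(0,1]$ is followed by $k$ others within one unit of time. By~\eqref{eq:campbell},
\begin{align}
\label{eq:burst}
\pr(N(1)>k)\le\lambda P^0(T_k\le1)\;.
\end{align}
Since $\tau_k\ge\omega\epsilon_k$, the right-hand side decays exponentially in $k$. The local index in calendar time is thus infinite, and~\eqref{eq:range} gives $H_N\le(3-\kappa)/2$. In the other direction,
\begin{align}
\label{eq:void}
\var(N(n))\ge\lambda^2n^2\,\pr(N(n)=0)=\lambda^3n^2E^0[(\tau_1-n)_+]\ge\lambda^3n^3P^0(\tau_1>2n)\;.
\end{align}
Since $\limsup_n\log P^0(\tau_1>2n)/\log n=-\kappa$, this gives $H_N\ge(3-\kappa)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lmsd}]
Attach the mark $g_k=E^0[\epsilon_1]\rme^{G_k}$ to the $k$th trade. Write $Y(t)=N(t)-\lambda t=Y_1(t)+Y_2(t)$, with
\[
Y_1(t)=\lambda\Big(\sum_{k=1}^{N(t)}g_k-t\Big)\;,\qquad Y_2(t)=\sum_{k=1}^{N(t)}(1-\lambda g_k)\;.
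\]

We first work in transaction time. The returns of $Y_1$ are the martingale differences $\lambda(g_k-\tau_k)$, and its variation over a period is $\lambda(g_k+\tau_k)$. As in the previous proof, $\alpha(Y_1)\ge\kappa$. For $Y_2$ the local index is infinite. Its Hurst index is $H_0$, because
\[
\cov(\rme^{G_0},\rme^{G_n})=\rme\,(\rme^{\cov(G_0,G_n)}-1)\sim\rme\,cn^{2H_0-2}\;.
\]
So $\alpha(Y_2)\ge1/H_0$ by~\eqref{eq:range}, and $\alpha(Y)\ge\kappa\wedge(1/H_0)>1$ by~\eqref{eq:sum}.

The durations have tail index $\kappa$, so $\alpha(Y)\le\kappa$. Conditioning on $\{G_k\}$ gives $E^0|Y(T_n)|\ge E^0|Y_2(T_n)|$. The exponential function has Hermite rank one, so $n^{-H_0}Y_2(T_n)$ has a nondegenerate normal limit \citep{Taqqu}. Hence $E^0|Y(T_n)|\ge cn^{H_0}$ for large $n$, and Theorem~\ref{theo:index}(i) with $q=1$ gives $\alpha(Y)\le1/H_0$. This proves the formula for $\alpha$.

We turn to calendar time. The bound
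\[
P^0(T_k\le1)\le kP^0\big(G_1<-\tfrac12\log k\big)+P^0\big(\epsilon_1+\dots+\epsilon_k\le\sqrt k\big)
\]
decays faster than any power of $k$. By~\eqref{eq:burst}, $N(1)$ has all moments. So does $\max_{k\le N(1)}g_k$, whose $q$th moment is at most $\lambda E^0[g_1^q]$. By~\eqref{eq:variation}, the local indices of $Y$, $Y_1$ and $Y_2$ are infinite.

The Hurst index of $Y_1$ is then at most $(3-\kappa)/2$ by Theorem~\ref{theo:invariance}. That of $Y_2$ is at most $H_0$ by Theorem~\ref{theo:comparison}(i), on letting $p\to\infty$. This gives the upper bound for $H_N$. The lower bound follows from~\eqref{eq:void} and from $H_N\ge1/\alpha\ge H_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Consider a stationary succession of i.i.d.\ cycles with finite mean length. A cycle is of type $j\ge1$ with probability $\pi_j$, so the cycles of type $j$ have an intensity $\rho_j$ proportional to $\pi_j$. On a cycle of type $j$, let $Z$ be a translate of a function $g_j\ge0$, which we extend by zero outside the cycle. If $0$ and $t$ lie in different cycles, then $(Z(t)-Z(0))^2\le Z(t)^2+Z(0)^2$. Hence, by~\eqref{eq:campbell},
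\begin{align}
\label{eq:shot}
\esp[(Z(t)-Z(0))^2]\le\sum_j\rho_j\int_\Rset(g_j(s+t)-g_j(s))^2\,\rmd s\;.
\end{align}
Restricting the integral to those $s$ for which $s$ and $s+t$ both lie in the cycle gives a lower bound.

Suppose that $g_j$ is a tent, which rises linearly from $0$ to $h_j$ and falls linearly back to $0$. Let $\ell_j$ be the duration of the shorter of its two sides. The function $|g_j(\cdot+t)-g_j|$ is at most $h_j\min(1,t/\ell_j)$, and its integral is at most $2h_jt$. Thus
\begin{align}
\esp[(Z(t)-Z(0))^2]&\le2t\sum_j\rho_jh_j^2\min(1,t/\ell_j)&&\text{for all }t>0\;,\label{eq:tent-upper}\\
\esp[(Z(t)-Z(0))^2]&\ge c\rho_jh_j^2\ell_j&&\text{for }t=\lfloor\ell_j/2\rfloor\ge1\;.\label{eq:tent-lower}
\end{align}
The same bounds hold in discrete time, with sums in place of integrals.

For (i)--(iii), let $h_j=2^j$, and let $A_j$ and $B_j$ be positive integers. A cycle of type $j$ consists of $A_j+h_j$ equal durations of total length $A_j$, followed by $B_j$ equal durations of total length $B_j+h_j$. Its length equals its number of trades, so $\lambda=1$. Measured from the start of the cycle, $N(t)-t$ is in transaction time a tent of height $h_j$ with sides $A_j+h_j$ and $B_j$. In calendar time it is within $1$ of a tent of height $h_j$ with sides $A_j$ and $B_j+h_j$.

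The count $N(1)$ exceeds the integral over $[0,1]$ of the reciprocal of the current duration by at most $1$. Using Jensen's inequality for the counts, we get, for $p\ge1$,
\begin{align}
\label{eq:moments}
\begin{split}
\esp[N(1)^p]&\le C+C\sum_j\pi_jA_j(1+h_j/A_j)^p\;,\\
E^0[\tau_1^p]&\le1+C\sum_j\pi_jB_j(1+h_j/B_j)^p\;.
\end{split}
\end{align}

For (i) and (ii), let $\alpha\in(1,2)$ and $a,b\in(2-\alpha,\alpha]$, and take
\[
A_j=\lceil h_j^a\rceil\;,\qquad B_j=\lceil h_j^b\rceil\;,\qquad\pi_j\propto j^{-2}h_j^{-\alpha}\;.
\]
The mean cycle length is finite. We check that the swing index is $\alpha$. On the one hand, $\nu(h_j/2)\ge\rho_j$. On the other hand, for $h\ge3$, the rounding and the tents with $h_j\le h/3$ together contribute at most $2h/3$ to any increment. Each $h$-swing thus uses more than $h/3$ of the total variation of the larger tents, and
\[
\nu(h)\le\frac6h\sum_{h_j>h/3}\rho_jh_j\le Ch^{-\alpha}\;.
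\]
If $\ell_j$ is of order $h_j^d$ with $d>2-\alpha$, then~\eqref{eq:tent-upper} and~\eqref{eq:tent-lower} show that the variance has growth exponent $1+(2-\alpha)/d$. Therefore
\begin{align}
\label{eq:indices}
2H_N-1=\frac{2-\alpha}{\min(a,b\vee1)}\;,\qquad2H_\tau-1=\frac{2-\alpha}{\min(a\vee1,b)}\;.
\end{align}
By~\eqref{eq:moments}, $\esp[N(1)^p]<\infty$ if $p(1-a)\le\alpha-a$, and $E^0[\tau_1^{p'}]<\infty$ if $p'(1-b)\le\alpha-b$.

(i) Take $b=\alpha$ and $a=(2-\alpha)/(2H-1)$. The condition on $H$ says that $(r-\alpha)/(r-1)\le a\le\alpha$, where the lower bound is $1$ if $r=\infty$. This implies that $a>2-\alpha$, and that $p(1-a)\le\alpha-a$ for every finite $p\in[1,r]$. So $H_N=H$, and the local index in calendar time is at least $r$.

(ii) If $H_\tau\le H_N$, take $\alpha=3-2H_\tau$, $b=\alpha$ and $a=(2-\alpha)/(2H_N-1)\in(2-\alpha,1]$. By~\eqref{eq:indices}, the two Hurst indices have the prescribed values, and the durations are bounded. Moreover
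\[
\frac{\phi(H_N)}{\phi(H_\tau)}=\frac{\alpha-1}{\alpha+a-2}\;,
\]
which is at most $(p-1)/(p-2)$ exactly when $p(1-a)\le\alpha-a$. If $H_N<H_\tau$, exchange the roles of $(a,p,H_N)$ and $(b,p',H_\tau)$.

(iii) Take $A_j=\lceil2^{\sqrt j}\rceil$, $B_j=h_j$ and $\pi_j\propto j^{-2}A_jh_j^{-2}$. The mean cycle length is finite, the durations are at most $2$, and $\esp[N(1)^2]<\infty$ by~\eqref{eq:moments}. In transaction time $\ell_j=h_j$ and $\rho_jh_j^2=h_j^{o(1)}$, so~\eqref{eq:tent-upper} and~\eqref{eq:tent-lower} give $H_\tau=1/2$. In calendar time $\ell_j=A_j$, and the lower bound~\eqref{eq:tent-lower} is $cj^{-2}A_j^2=\ell_j^{2-o(1)}$. Hence $H_N=1$.

(iv) We replace the tent by a logarithmic cusp, the profile behind Menshov's counterexample for orthogonal series. Let $A_j=2^{2^j}$, $L_j=A_j^{3/2}$ and $\pi_j\propto A_j^{-2}$. A cycle of type $j$ has length $2L_j$ and profile
\[
g_j(x)=A_j\log_2\frac{L_j}{\max(|x|,A_j)}\;,\qquad|x|\le L_j\;.
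\]
Its height is $h_j=2^{j-1}A_j$. The mean cycle length is finite, and $Y(t)=Z(t)-Z(0)$ has Lipschitz constant at most $2$.

We have $\int(g_j')^2\le CA_j$ and $\int g_j^2\le CA_j^2L_j$. Also $|g_j(x+t)-g_j(x)|\le A_j\big|\log_2|1+t/x|\big|$, and the square of the right-hand side has integral $CA_j^2t$. Inserting these three bounds in~\eqref{eq:shot} gives
\[
\esp[Y(t)^2]\le C\sum_j\min(t^2/A_j,\;t,\;L_j)\le Ct\;.
\]
Indeed, the terms with $A_j\ge t$ sum to at most $2t$, and so do the terms with $L_j\le t$. At most one term remains, because $L_j\le A_{j+1}$.

Let $M$ consist of the times at which $Z$ reaches an integer different from the last integer that it visited. A cycle of type $j$ contributes $2h_j$ points, and $\sum_j\pi_jh_j<\infty$, so $M$ is a clock. The variation of $Y$ over each period is $1$, so $r_M=\infty$. For $n=h_j/2$, each cycle of type $j$ contains at least $n$ points $S_k$ with $Y(S_{k+n})-Y(S_k)=n$. By~\eqref{eq:campbell},
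\[
E_M[Y(S_n)^2]\ge cA_j^{-2}n^3=c\,4^{j-2}n\;.
\]
Since $\log_2n=2^j+j-2\le2^{j+1}$, the right-hand side is at least a constant multiple of $n\log^2n$.
\end{proof}

\end{document}
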